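# A Short Proof for Approximating Submodular Functions Everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goemans, Harvey, Iwata and Mirrokni showed that polynomially many value queries determine a monotone submodular function on $n$ elements, on all sets at once, up to a factor $O(\sqrt n\log n)$. For matroid rank functions they obtained $\sqrt n+\epsilon$. In both cases the approximation is the square root of a linear function.

We give an elementary proof, about one page long, that achieves $\sqrt n+\epsilon$ for *every* monotone submodular function, with a deterministic algorithm and an approximation of the same form. The algorithm averages greedy vectors so as to increase the product of the coordinates of a point in the polymatroid. The guarantee is one application of the Cauchy–Schwarz inequality.

A separate short argument gives a randomized algorithm with factor $O(\sqrt{n/\log n})$, which matches the known lower bound up to a constant.

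## 1 Introduction

Write $[n]=\{1,\dots,n\}$, where $n\ge2$, and consider a set function $f:2^{[n]}\to\mathbb R_+$. We abbreviate $f(\{i\})$ to $f(i)$, and write $f(i\mid T)=f(T\cup\{i\})-f(T)$ for the marginal value of $i$ given $T$. The function is *monotone* if all marginal values are non-negative, and *submodular* if

$$f(i\mid T)\ \ge\ f(i\mid U)\qquad\text{whenever } T\subseteq U\subseteq[n]\text{ and } i\notin U. \tag{1}$$

Algorithms see $f$ only through *value queries*, each of which reveals $f(S)$ for one chosen set $S$.

### 1.1 Background

Monotone submodular functions include matroid rank functions, coverage functions, and the valuations of bidders with diminishing returns. Such a function has $2^n$ values, and in general it has no short exact description. A short approximate description, often called a *sketch*, can be stored and communicated. If its form is simple enough, it can also stand in for $f$ in an optimization problem.

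### 1.2 Contributions

Goemans, Harvey, Iwata and Mirrokni [7] studied the following question.

**Problem 1** *Let $f$ be non-negative, monotone and submodular. Using $\mathrm{poly}(n)$ value queries, find a function $\hat f$, computable without further queries, such that $\hat f(S)\le f(S)\le\alpha\hat f(S)$ for all $S\subseteq[n]$. How small can $\alpha$ be?*

Their main theorem is that a deterministic polynomial-time algorithm achieves $\alpha=O(\sqrt n\log n)$ in general, and $\alpha=\sqrt n+\epsilon$ for matroid rank functions. Moreover, when $f(\emptyset)=0$ the output is *root-linear*, meaning that

$$\hat f(S)=\sqrt{\sum_{i\in S}c_i}$$

with all $c_i\ge0$. We prove the following.

- A deterministic polynomial-time algorithm finds a root-linear $\hat f$ with $\alpha=\sqrt n+\epsilon$ for every monotone submodular $f$ with $f(\emptyset)=0$ (Theorem 4). This contains both parts of the theorem of [7] and removes the logarithm. The whole proof is in Sections 2 and 3, and it relies on no cited result.
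- If $\hat f$ need not be root-linear, a randomized algorithm achieves $\alpha=8\sqrt{n/\ln n}$ (Theorem 6).

The first item is the purpose of this paper, and it does not depend on the second. For completeness, we also give a short proof of the lower bound $\alpha=\Omega(\sqrt{n/\log n})$ of [7, 15], for matroid rank functions (Theorem 7).

### 1.3 Related work

The proof in [7] approximates the John ellipsoid of a symmetrized polymatroid. It needs an ellipsoid update with a volume estimate, a step that restores axis alignment, and a procedure that approximately maximizes a convex quadratic function over a polymatroid. That procedure uses the $(1-1/e)$-approximation of Nemhauser, Wolsey and Fisher [14] and a comparison with two auxiliary polymatroids, which is where the logarithm is lost. Badanidiyuru et al. [1] and Balcan et al. [2] extended the ellipsoidal approach to subadditive functions.

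The simplest earlier proof we know of is due to Cohavi and Dobzinski [3], and it already avoids ellipsoids. It reduces to functions whose singleton values are polynomially related, groups marginal values by powers of two, and enumerates scales of size and value. At each scale it separates heavy from light elements and extracts disjoint sets by approximate cardinality-constrained maximization. It uses only $O(n^{3/2}\log^3n)$ queries, fewer than we do. Its factor is $O(\sqrt n\log n)$, and its output is not root-linear. Our proof has no scales, no case distinction and no submodular maximization.

Svitkina and Fleischer [15] strengthened the lower bound of [7] for monotone functions from $\Omega(\sqrt n/\log n)$ to $\Omega(\sqrt{n/\log n})$, and achieved $O(\sqrt n)$ for a restricted class of functions. The *existence* of a root-linear $\sqrt n$-approximation was derived in [7] from John's theorem. We know of no earlier polynomial-query algorithm achieving $O(\sqrt n)$ in general.

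The ingredients of our proof are classical.

- The point maximizing the product of the coordinates is Nash's bargaining solution [13], and its optimality condition is Kelly's proportional fairness [9]. The same point underlies the finite-dimensional case of Lozanovskii's factorization theorem [12]. In a polymatroid it is Fujishige's lexicographically optimal base [6].
- Our iteration is the Frank–Wolfe method [5] with a fixed step. See [8] for its use on polymatroids and [10, 16] for logarithmic objectives. The product plays the role that volume plays in [7].

What we add is the observation that a proportionally fair point, multiplied coordinatewise by the singleton values, gives the coefficients $c_i$.

### 1.4 Algorithmic Approach

Let $P_f$ be the polymatroid of $f$. To certify coefficients $c_i$, the method of [7] bounds the convex function $\sum_i z_i^2/c_i$ over $z\in P_f$. For matroids this is easy, because $z_i^2=z_i$ at every vertex [7, Section 4]. In a general polymatroid that identity fails, but the inequality $z_i^2\le f(i)z_i$ holds, and it is enough. If we choose $c_i=f(i)x_i$ for some $x\in P_f$, then

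$$\sum_i\frac{z_i^2}{c_i}\ \le\ \sum_i\frac{z_i}{x_i}.$$

The right side is linear in $z$, so it can be maximized exactly by sorting. If its maximum is not much more than $n$, we are done. Otherwise, moving $x$ toward the maximizer increases $\prod_i x_i$ by a definite factor, and this can happen only polynomially many times.

## 2 Mathematical Preliminaries

**Normalization.** We assume that $f(\emptyset)=0$. This loses nothing in Problem 1: if $\hat g$ approximates $g=f-f(\emptyset)$ within a factor $\alpha\ge1$, then $\hat g+f(\emptyset)$ approximates $f$ within the same factor.

**Polymatroids.** For $x\in\mathbb R^n$, put $x(S)=\sum_{i\in S}x_i$. The *polymatroid* of $f$ is the convex set

$$P_f=\{\,x\in\mathbb R^n_+ : x(S)\le f(S)\text{ for all }S\subseteq[n]\,\}.$$

In particular, $x_i\le f(i)$ for every $x\in P_f$.

**Greedy vectors.** Given an ordering of $[n]$, let $T_i$ be the set of elements that precede $i$. The *greedy vector* $y$ of the ordering is given by $y_i=f(i\mid T_i)$, and computing it takes $n$ queries. We include the standard proof of its basic properties.

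**Lemma 1 (Edmonds [4])** *Let $y$ be the greedy vector of an ordering.*

*(a) We have $y\in P_f$, and $y(S)=f(S)$ whenever $S$ is a prefix of the ordering.*

*(b) If $w\in\mathbb R^n_+$ is non-increasing along the ordering, then $w^{\mathsf T}z\le w^{\mathsf T}y$ for all $z\in P_f$.*

**Proof.** Monotonicity gives $y\ge0$. By (1) and telescoping, every set $S$ satisfies

$$y(S)\ \le\ \sum_{i\in S}f(i\mid S\cap T_i)\ =\ f(S),$$

with equality if $S$ is a prefix. This proves (a). For (b), relabel so that the ordering is $1,\dots,n$, and set $w_{n+1}=0$. Then

$$w^{\mathsf T}(y-z)\ =\ \sum_{k=1}^n(w_k-w_{k+1})\big(f([k])-z([k])\big)\ \ge\ 0.\qquad\square$$

## 3 Fair Points and Polymatroids

In Section 3.1 we turn a single point of $P_f$ into an approximation of $f$, and in Section 3.2 we find that point. An element with $f(i)=0$ has all its marginal values equal to zero, so we may delete it and set $c_i=0$. In this section we therefore assume that $f(i)>0$ for all $i$.

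### 3.1 Root-Linear Approximations

**Definition 1** *A point $x\in P_f$ with positive coordinates is $\lambda$-fair if $\sum_{i=1}^n z_i/x_i\le\lambda$ for all $z\in P_f$.*

**Lemma 2** *Let $x$ be $\lambda$-fair, and let $\hat f(S)=\sqrt{\sum_{i\in S}f(i)x_i}$. Then $\hat f(S)\le f(S)\le\sqrt\lambda\,\hat f(S)$ for all $S\subseteq[n]$.*

**Proof.** Since $f(i)\le f(S)$ for $i\in S$, and $x\in P_f$, we have

$$\hat f(S)^2\ \le\ f(S)\,x(S)\ \le\ f(S)^2.$$

By Lemma 1(a), applied to an ordering that lists $S$ first, some $z\in P_f$ has $z(S)=f(S)$. The Cauchy–Schwarz inequality, fairness, and $z_i\le f(i)$ give

$$f(S)^2=\Big(\sum_{i\in S}z_i\Big)^2\ \le\ \Big(\sum_{i\in S}\frac{z_i}{x_i}\Big)\Big(\sum_{i\in S}z_ix_i\Big)\ \le\ \lambda\,\hat f(S)^2.\qquad\square$$

### 3.2 Finding a Fair Point

The algorithm is given in Figure 1.

> **Algorithm Fair-Point**
>
> **Input:** A value oracle for $f$, and a rational $\delta\in(0,1]$
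>
> **Output:** A root-linear function $\hat f$
>
> 1. Set $t\leftarrow\delta/(4n)$, and $x_i\leftarrow f(i)/n$ for each $i$.
> 2. Order the elements by non-decreasing $x_i$, and compute the greedy vector $y$.
> 3. If $\sum_i y_i/x_i\le(1+\delta)n$, return $\hat f(S)=\sqrt{\sum_{i\in S}f(i)x_i}$.
> 4. Otherwise set $x\leftarrow(x+ty)/(1+t)$ and go to line 2.

*Figure 1: Computing a root-linear approximation with factor $\sqrt{(1+\delta)n}$.*

The initial point lies in $P_f$, because $x(S)\le|S|f(S)/n\le f(S)$. Each update is a convex combination of $x$ and $y\in P_f$ with positive weight on $x$. Hence $x$ stays in $P_f$ and keeps positive coordinates. When the test in line 3 succeeds, Lemma 1(b) with $w_i=1/x_i$ shows that $x$ is $(1+\delta)n$-fair, so Lemma 2 applies. It remains to count the updates.

**Lemma 3** *Each update multiplies $\prod_i x_i$ by at least $1+\delta^2/8$.*

**Proof.** We use $\prod_i(1+u_i)\ge1+\sum_i u_i$ for $u_i\ge0$, and $(1+t)^{-n}\ge e^{-tn}\ge1-\delta/4$. Since the test in line 3 has failed, the product is multiplied by

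$$\frac{\prod_i(1+ty_i/x_i)}{(1+t)^n}\ \ge\ \Big(1+\frac{\delta(1+\delta)}4\Big)\Big(1-\frac\delta4\Big)\ =\ 1+\frac{\delta^2(3-\delta)}{16}\ \ge\ 1+\frac{\delta^2}8.\qquad\square$$

The quantity $\prod_i\big(x_i/f(i)\big)$ starts at $n^{-n}$, and it never exceeds $1$ because $x\in P_f$. The number of updates is therefore at most

$$\frac{n\ln n}{\ln(1+\delta^2/8)}\ \le\ \frac{9n\ln n}{\delta^2}.$$

For a rational-valued oracle, the numbers involved also have polynomial length. Indeed, write $t=u/v$ with positive integers $u,v$, and let $D$ be the product of the denominators of the answers received so far. After $k$ updates, $x_i$ is an integer multiple of $1/(nD(u+v)^k)$ and is at most $f(i)$.

Finally, for rational $\epsilon\in(0,1]$, the choice $\delta=\epsilon/\lceil\sqrt n\rceil$ gives $\sqrt{(1+\delta)n}\le\sqrt n+\epsilon$. We have proved our main result.

**Theorem 4** *Let $f$ be monotone and submodular with $f(\emptyset)=0$. The deterministic algorithm Fair-Point makes $O(n^2\delta^{-2}\log n)$ value queries and returns a root-linear function $\hat f$ such that*

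$$\hat f(S)\ \le\ f(S)\ \le\ \sqrt{(1+\delta)n}\;\hat f(S)\qquad\text{for all }S\subseteq[n].$$

*In particular, the factor $\sqrt n+\epsilon$ is achieved in time polynomial in $n$, $1/\epsilon$ and the length of the oracle's answers.*

We add two remarks. First, no root-linear function achieves a factor below $\sqrt n$ for $f(S)=|S|$. The singletons force $c_i\le1$, and hence $\hat f([n])\le\sqrt n$.

Second, the algorithm also yields the ellipsoidal approximation sought in [7]. Let $c_i=f(i)x_i$ for a $\lambda$-fair point $x$, and put

$$K=\{u:(|u_1|,\dots,|u_n|)\in P_f\},\qquad E=\Big\{u:\sum_i u_i^2/c_i\le1\Big\}.$$

If $u\in E$, then $\sum_{i\in S}|u_i|\le\sqrt{c(S)}\le f(S)$ for every $S$, by Cauchy–Schwarz and Lemma 2. If $u\in K$, then $\sum_i u_i^2/c_i\le\sum_i|u_i|/x_i\le\lambda$. Thus $E\subseteq K\subseteq\sqrt\lambda\,E$.

## 4 Beyond Root-Linear Functions

To go below $\sqrt n$, we take $\hat f$ to be a maximum of singleton values and linear functions, as in [3]. The linear functions are random greedy vectors, drawn as in Figure 2. The gain of $\sqrt{\log n}$ comes from an idea that Svitkina and Fleischer [15] used for other problems: with inverse polynomial probability, a sample meets a fixed set much more heavily than it does on average.

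> **Algorithm Random-Greedy-Vector**
>
> **Input:** A value oracle for $f$
>
> **Output:** A random point $y\in P_f$
>
> 1. Set $T\leftarrow\emptyset$ and $y\leftarrow0$.
> 2. Compute $m_i=f(i\mid T)$ for each $i$. If every $m_i$ is zero, return $y$.
> 3. Among the elements with $m_i>0$, choose $i$ with probability proportional to $1/m_i$.
> 4. Set $y_i\leftarrow m_i$ and $T\leftarrow T\cup\{i\}$, and go to line 2.

*Figure 2: Sampling a greedy vector that favors small marginal values.*

One run makes $O(n^2)$ queries. Its output is the greedy vector of the order of selection, with the unselected elements placed last, so it lies in $P_f$. Set

$$q=\frac18\sqrt{\frac{\ln n}{n}}.$$

The following lemma is proved in Appendix A.1.

**Lemma 5** *Suppose that $f(S)>0$ and that $f(i)\le qf(S)$ for all $i\in S$. Then the output of Random-Greedy-Vector satisfies $y(S)\ge qf(S)$ with probability at least $1/(4n)$.*

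Draw $N=8n^2$ independent samples $y^1,\dots,y^N$. Set $\hat f(\emptyset)=0$, and for non-empty $S$ define

$$\hat f(S)=\max\Big\{\max_{i\in S}f(i),\ \max_{j\le N}y^j(S)\Big\}.$$

Then $\hat f\le f$ always holds. A set with $\hat f(S)<qf(S)$ must satisfy the hypotheses of Lemma 5. For a fixed $S$, this event therefore has probability at most $(1-1/(4n))^N\le e^{-2n}$. Since $2^ne^{-2n}\le2^{-n}$, a union bound over all sets gives the following.

**Theorem 6** *There is a randomized algorithm for Problem 1 that makes $O(n^4)$ value queries and, with probability at least $1-2^{-n}$, achieves $\alpha=8\sqrt{n/\ln n}$ on all sets simultaneously.*

## 5 Lower Bound

We now show that Theorem 6 is optimal up to a constant factor. The matroids are those of [7, Section 6], and the choice of parameters and the reduction to small queries follow [15].

Consider an algorithm that makes at most $Q=\mathrm{poly}(n)$ queries, where $Q\ge1$. Suppose that it achieves factor $\alpha$ with probability at least $2/3$ on each matroid rank function. Put

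$$b=\lceil\log_2(4Q)\rceil,\qquad a=\big\lfloor\sqrt{bn/6}\big\rfloor,$$

and let $n$ be large enough that $b<a\le n$.

**Step 1: two matroids.** Let $R$ be a uniformly random subset of $[n]$ of size $a$, and define

$$r(S)=\min\{|S|,\,a\},\qquad r_R(S)=\min\{|S|,\ a,\ b+|S\setminus R|\}.$$

The first is the rank function of a uniform matroid. The second is the rank function of the truncated partition matroid whose independent sets $I$ satisfy $|I|\le a$ and $|I\cap R|\le b$. Note that $r(R)=a$ and $r_R(R)=b$.

**Step 2: queries rarely separate them.** Fix a set $S$, and fix $T\subseteq S$ with $|T|=r(S)\le a$. If $r_R(S)\ne r(S)$, then

$$b+|T\setminus R|\ \le\ b+|S\setminus R|\ <\ |T|,$$

so $|T\cap R|>b$. A union bound over the subsets of $T$ of size $b$ yields

$$\Pr[r_R(S)\ne r(S)]\ \le\ \binom ab\Big(\frac an\Big)^b\ \le\ \Big(\frac{ea^2}{bn}\Big)^b\ \le\ 2^{-b}\ \le\ \frac1{4Q}.$$

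Run the algorithm on $r$ and on $r_R$ with the same random bits. The queries of the first run are independent of $R$, so the two runs differ with probability at most $1/4$. With probability at least $1-\frac14-\frac13-\frac13>0$, they return the same function $\hat f$ and both succeed. In that event,

$$a=r(R)\le\alpha\hat f(R)\le\alpha\,r_R(R)=\alpha b.$$

Thus $\alpha\ge a/b$, which proves the following.

**Theorem 7** *Any algorithm for Problem 1 that makes polynomially many queries and succeeds with probability at least $2/3$ has $\alpha=\Omega(\sqrt{n/\log n})$, even when restricted to matroid rank functions.*

The bound then holds for the larger class of non-negative submodular functions as well, so it implies both lower bounds of [7].

## 6 Applications

Since Theorem 4 keeps the root-linear form, the two reductions in [7, Section 7] apply unchanged, and each guarantee improves by a factor of order $\log n$. Let $f_1,\dots,f_m$ be monotone submodular functions that vanish on $\emptyset$. Take $\delta=1$ in Theorem 4, so that $\hat f_j\le f_j\le\sqrt{2n}\,\hat f_j$ and each $\hat f_j^{\,2}$ is linear.

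**Load balancing.** We seek a partition $V_1,\dots,V_m$ of $[n]$ minimizing $\max_jf_j(V_j)$. Minimizing $\max_j\hat f_j(V_j)^2$ is makespan scheduling on unrelated machines, which has a deterministic polynomial-time $2$-approximation [11]. Taking square roots gives a deterministic $2\sqrt n$-approximation for the original problem.

**Max-min fair allocation.** Here we seek a partition maximizing $\min_jf_j(V_j)$. Any $\beta$-approximation for linear valuations, applied to the functions $\hat f_j^{\,2}$, gives a $\sqrt{2\beta n}$-approximation in the same way.

## A Appendix

### A.1 Proof of Lemma 5

**Lemma 5** *Suppose that $f(S)>0$ and that $f(i)\le qf(S)$ for all $i\in S$. Then the output of Random-Greedy-Vector satisfies $y(S)\ge qf(S)$ with probability at least $1/(4n)$.*

**Proof.** We use an exponential submartingale, as in the classical analysis of gambler's ruin. Scaling $f$ does not change the selection probabilities, so assume that $f(S)=1$. Write $\bar S=[n]\setminus S$ and set

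$$\theta=32nq,\qquad \eta=\frac{\theta^2}{4n}=8\theta q.$$

Then $q\le1/8$ and $e^{\theta q}=\sqrt n$. As the algorithm runs, we track

$$\Phi=\exp\big(\theta\,y(S)-\eta\,y(\bar S)\big),$$

which is initially $1$. We stop tracking as soon as $y(S)\ge q$ or $y(\bar S)\ge1/4$.

Before this stopping time, $f(T)=y(S)+y(\bar S)<1/2$. Submodularity and monotonicity then give

$$\sum_{i\in S}m_i\ \ge\ f(S\cup T)-f(T)\ >\ \frac12. \tag{2}$$

In particular, the algorithm cannot return before the stopping time, which is therefore reached within $n$ steps.

Condition on the history before one of these steps. The expected change in $\Phi$ is a positive multiple of

$$\sum_{i\in S:\,m_i>0}\frac{e^{\theta m_i}-1}{m_i}\ +\sum_{i\in\bar S:\,m_i>0}\frac{e^{-\eta m_i}-1}{m_i}
\ \ge\ \frac{\theta^2}2\sum_{i\in S}m_i-\eta n\ \ge\ \frac{\theta^2}4-\eta n\ =\ 0.$$

The first inequality uses $e^u-1\ge u^2/2$ and $e^{-u}-1\ge-u$ for $u\ge0$, and the second uses (2). Hence $\mathbb E[\Phi]\ge1$ at the stopping time.

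Let $p$ be the probability that $y(S)\ge q$ at the stopping time. In that event $y(S)\le2q$, since a step that selects $i\in S$ adds $m_i\le f(i)\le q$. So $\Phi\le e^{2\theta q}=n$. Otherwise $y(S)<q$ and $y(\bar S)\ge1/4$, so

$$\Phi\ \le\ e^{\theta q-\eta/4}\ =\ e^{-\theta q}\ =\ n^{-1/2}.$$

It follows that $1\le pn+n^{-1/2}$. As $n\ge2$, this gives $p\ge(1-n^{-1/2})/n\ge1/(4n)$. Later steps never decrease $y(S)$, so the output satisfies $y(S)\ge q$ with at least this probability. $\square$
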